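\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\dee}{\mathrm d}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Stability of Gibbs Posteriors for Waveform Inversion:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Dunlop and Yang states that the Gibbs posteriors of four loss
functions from full-waveform inversion depend on the data in a locally Lipschitz
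way. For three of the losses we give a short proof of the full statement, with
the moment hypothesis removed or weakened. For the Wasserstein loss the stated
$\dot H^{-1}$ estimate is false in general: it holds for all admissible models
exactly when the function that normalizes the signals is affine on the allowed
range of amplitudes. For every normalization, our argument proves the estimate
with the $\dot H^{-1}$ distance taken between the normalized data, and with a
constant independent of the prior and the forward map. For smooth
normalizations, the original estimate is also recovered on data bounded in $H^1$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Full-waveform inversion (FWI) estimates the wave speed in the subsurface by
fitting simulated seismograms to recorded ones. In its Bayesian form, a prior is
reweighted by the exponential of minus a loss function, and the result is called
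a Gibbs posterior. Recordings are noisy, so one wants to know how far this
measure moves when the data are perturbed. The quadratic Wasserstein distance is
an attractive loss, since it responds only weakly to oscillatory perturbations
of a density~\cite{EFY}. It was brought into Bayesian inversion in~\cite{MA}.
Seismograms change sign, and must first be turned into densities by a linear or
nonlinear normalization~\cite{EY}.

Dunlop and Yang~\cite[Theorems 4.4 and 4.6]{DY} state existence and Hellinger
stability for the posteriors of this loss and three others.\footnote{All
statements about~\cite{DY}, including their numbering, refer to the arXiv
version.} Theirs is the only argument for these theorems that we know. It bounds
the Lipschitz constant of each loss by a growth function of the unknown, uses
Peyre's comparison of $W_2$ with $\dot H^{-1}$~\cite{Peyre}, and then applies
Sullivan's extension~\cite{Sullivan} of the theory of Stuart~\cite{Stuart}. The
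last step can be replaced by the direct perturbation bounds
of~\cite[Theorem 5]{Sprungk} or~\cite[Proposition 4.1]{CL}, but these still
require differences of losses to be square integrable under the prior.
Robustness results for an entropic variant of the loss are stated in~\cite{HM};
we do not examine that variant.

This note differs from~\cite{DY} in three respects. First, we estimate the
square root of the likelihood, which is bounded, in place of the loss. No
abstract well-posedness theorem is needed, differences of normalizing constants
never have to be estimated, and the moment hypothesis disappears in three of the
four cases. Second, the comparison theorem is replaced by a few lines of
Kantorovich duality. Third, we show that the Wasserstein case of
\cite[Theorem 4.6]{DY} cannot be proved as stated, and we determine the
normalizations for which it is true. The individual devices are known.
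Latz~\cite{Latz} works with square roots of likelihoods to prove continuity in
the data. Reimann, Urbainczyk, Latz and Teckentrup~\cite{RULT} use the global
Lipschitz continuity of $e^{-\rho^2/4}$ to bound the effect of surrogate models.
The Lipschitz bound on transport potentials is textbook
material~\cite[Chapter 1]{Santambrogio}.

We proceed as follows. Sections~\ref{sec:background} and~\ref{sec:bayes} recall
the distances involved and the definition of the posterior. With $\G$ the forward
map and $P_\sigma$ the normalization, the potentials under study are
\begin{align*}
\Phi_{L^2}(u;y)&=\frac12\int_D\|\G(u)-y\|_{L^2(T)}^2\,\dee\lambda, &
\Phi_{\dot H^{-1}}(u;y)&=\frac12\int_D\|\G(u)-y\|_{\dot H^{-1}(T)}^2\,\dee\lambda,\\
\Phi_M(u;y)&=\frac12\int_D\Big\|\frac{P_\sigma\G(u)}{P_\sigma y}-1\Big\|_{L^2(T)}^2\dee\lambda, &
\Phi_{W_2}(u;y)&=\frac12\int_D W_2\big(P_\sigma\G(u),P_\sigma y\big)^2\,\dee\lambda,
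\end{align*}
where each integrand compares the time traces at a receiver $x\in D$.
Section~\ref{sec:proofs} contains the whole proof of existence
(Theorem~\ref{thm:exist}) and stability (Theorem~\ref{thm:stab}).
Section~\ref{sec:nonlinear}, which that proof does not use, gives the
counterexample and an estimate that survives it. Section~\ref{sec:conclusion}
concludes.

\section{Background}\label{sec:background}
\subsection{The Negative Sobolev Norm}
Let $T\subset\R^s$ be a compact domain with volume $|T|>0$ and diameter $\ell$.
For $h\in L^2(T)$ with mean zero,
\[
\|h\|_{\dot H^{-1}(T)}=\sup\Big\{\int_T h\varphi\,\dee t\;\Big|\;
\varphi\in H^1(T),\ \|\nabla\varphi\|_{L^2(T)}\le1\Big\}.
\]
As in~\cite{DY}, the domain is taken to have a finite Poincar\'e constant, so
that
\begin{equation}\label{eq:poincare}
\|h\|_{\dot H^{-1}(T)}\le C_T\|h\|_{L^2(T)}.
\end{equation}
In FWI, $T$ is a time interval.

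\subsection{The Quadratic Wasserstein Distance}
For probability densities $g,p$ on $T$, the number $W_2(g,p)^2$ is the least
value of $\int|t-\tau|^2\,\dee\gamma$ over couplings $\gamma$ of $g$ and $p$. For
densities this agrees with the definition by transport
maps~\cite[Theorem 2.12]{Villani}. Clearly $W_2\le\ell$. Kantorovich
duality~\cite[Theorem 1.3]{Villani} states that
\begin{equation}\label{eq:dual}
\tfrac12W_2(g,p)^2=\sup_{(\varphi,\psi)}\Big(\int_T\varphi p\,\dee t+\int_T\psi g\,\dee t\Big),
\end{equation}
the supremum being over \emph{admissible} pairs: continuous $\varphi,\psi$ with
$\varphi(t)+\psi(\tau)\le\frac12|t-\tau|^2$ on $T\times T$.

\section{The Bayesian Approach}\label{sec:bayes}
Let $\pi_0$ be a Borel probability measure on a separable Banach space $X$. A
potential $\Phi\ge0$ and data $y$ determine the (Gibbs) posterior
\[
\pi_\Phi^y(\dee u)=\frac{e^{-\Phi(u;y)}}{Z_\Phi(y)}\,\pi_0(\dee u),\qquad
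Z_\Phi(y)=\int_Xe^{-\Phi(u;y)}\,\pi_0(\dee u).
\]
Put $a_y=e^{-\Phi(\cdot\,;y)/2}$ and let $\|\cdot\|$ be the norm of
$L^2(\pi_0)$. Then $\|a_y\|^2=Z_\Phi(y)$, and the Hellinger distance is by
definition a distance between unit vectors:
\[
\dH(\pi_\Phi^y,\pi_\Phi^{y'})=\Big\|\frac{a_y}{\|a_y\|}-\frac{a_{y'}}{\|a_{y'}\|}\Big\|.
\]
Expanding the squares gives the identity behind the Dunkl--Williams
inequality~\cite{DW},
\[
\|a_y-a_{y'}\|^2=\big(\|a_y\|-\|a_{y'}\|\big)^2
+\|a_y\|\,\|a_{y'}\|\,\dH(\pi_\Phi^y,\pi_\Phi^{y'})^2 .
\]
Hence, whenever $Z_\Phi(y),Z_\Phi(y')\ge z>0$,
\begin{equation}\label{eq:hell}
\dH(\pi_\Phi^y,\pi_\Phi^{y'})\le z^{-1/2}\,\|a_y-a_{y'}\|.
\end{equation}

\section{Existence and Well-posedness of the Posterior}\label{sec:proofs}
\subsection{Notation, Assumptions and Two Lemmas}
Let $(D,\lambda)$ be a finite measure space. We write $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms on $D\times T$, and
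$\|\cdot\|_{-1}$ for the norm of $L^2(D;\dot H^{-1}(T))$. The data space $Y_0$
consists of the bounded functions on $D\times T$ whose traces $y(x,\cdot)$ have
mean zero, and $B_r=\{y\in Y_0\mid\|y\|_\infty<r\}$. Given a locally Lipschitz
$\sigma:\R\to(0,\infty)$, set
\[
(P_\sigma y)(x,t)=\frac{\sigma(y(x,t))}{\int_T\sigma(y(x,\tau))\,\dee\tau}.
\]
Our hypotheses on the model are those of~\cite{DY}.

\begin{assumptions}\label{ass}
The forward map $\G:X\to Y_0$ satisfies:
\begin{enumerate}[(i)]
\item $\G$ is continuous for $\|\cdot\|_2$ at $\pi_0$-almost every point;
\item $\|\G(u)\|_\infty\le R_\G(\|u\|_X)$ for some increasing $R_\G:\R_+\to\R_+$.
\end{enumerate}
\end{assumptions}

\begin{lemma}\label{lem:w2}
For probability densities $g,p,p'\in L^2(T)$,
\[
\tfrac12\big|W_2(g,p)^2-W_2(g,p')^2\big|
\le\sup_{\mathrm{Lip}(\varphi)\le\ell}\Big|\int_T\varphi\,(p-p')\,\dee t\Big|
\le\ell|T|^{1/2}\|p-p'\|_{\dot H^{-1}(T)}.
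\]
\end{lemma}

\begin{proof}
In an admissible pair, replace $\varphi$ by
$t\mapsto\min_{\tau\in T}\big(\frac12|t-\tau|^2-\psi(\tau)\big)$. The pair stays
admissible and $\varphi$ does not decrease. The new $\varphi$ is a minimum of
$\ell$-Lipschitz functions on $T$, so~\eqref{eq:dual} may be restricted to
$\ell$-Lipschitz $\varphi$. For each such pair,
\[
\int_T\varphi p+\int_T\psi g\le\tfrac12W_2(g,p')^2+\int_T\varphi\,(p-p').
\]
Taking the supremum, and then exchanging $p$ and $p'$, gives the first
inequality. The second holds because
$\|\nabla\varphi\|_{L^2(T)}\le\ell|T|^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:norm}
For each $r>0$ there are $\eps_r,L_r>0$ such that, for all $y,y'\in B_r$,
\[
\eps_r\le P_\sigma y\le\eps_r^{-1},\qquad
\|P_\sigma y-P_\sigma y'\|_2\le L_r\|y-y'\|_2.
\]
\end{lemma}

\begin{proof}
On $[-r,r]$, let $\sigma$ be $\Lambda$-Lipschitz with $0<k\le\sigma\le K$. Then
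$k/K\le|T|\,P_\sigma y\le K/k$. With $h=\sigma(y)-\sigma(y')$,
\[
P_\sigma y-P_\sigma y'=\frac{h-(P_\sigma y')\int_Th\,\dee t}{\int_T\sigma(y)\,\dee t},
\]
so by Cauchy--Schwarz we may take $L_r=\Lambda(1+K/k)/(k|T|)$.
\end{proof}

\subsection{Existence and Well-posedness}
\begin{theorem}[Existence]\label{thm:exist}
Under Assumptions~\ref{ass}, for each of the four potentials and each $r>0$
there is $z_r>0$ such that $z_r\le Z_\Phi(y)\le1$ for all $y\in B_r$. For every
$y\in Y_0$, the posterior $\pi_\Phi^y$ is a Radon probability measure.
\end{theorem}

\begin{proof}
The map $\G$ sends each ball $U\subset X$ into some $B_R$.
By~\eqref{eq:poincare} and the two lemmas, $\Phi(u;y)$ is a
$\|\cdot\|_2$-continuous function of $\G(u)\in B_R$. Thus $\Phi(\cdot\,;y)$ is
continuous almost everywhere, and so $\pi_0$-measurable. On $U\times B_r$ the
functions $\G(u)$, $y$, $P_\sigma\G(u)$ and $1/P_\sigma y$ are uniformly bounded,
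so $\Phi$ is bounded there by a constant $M$. Choose $U$ with $\pi_0(U)>0$ and
take $z_r=e^{-M}\pi_0(U)$. The upper bound holds because $\Phi\ge0$. Finally,
every Borel probability measure on a separable Banach space is Radon.
\end{proof}

\begin{theorem}[Well-posedness]\label{thm:stab}
Let Assumptions~\ref{ass} hold and let $r>0$. There is $C(r)<\infty$ such that
the following hold for all $y,y'\in B_r$, where
$\dH=\dH(\pi_\Phi^y,\pi_\Phi^{y'})$.
\begin{enumerate}[(a)]
\item If $\Phi=\Phi_{L^2}$, then $\dH\le C(r)\|y-y'\|_2$.
\item If $\Phi=\Phi_{\dot H^{-1}}$, then $\dH\le C(r)\|y-y'\|_{-1}$.
\item If $\Phi=\Phi_M$, and $\|P_\sigma\G(u)\|_\infty\le m(u)$ for some
$m\in L^2(\pi_0)$, then $\dH\le C(r)\|y-y'\|_2$.
\item If $\Phi=\Phi_{W_2}$, then
\begin{equation}\label{eq:w2}
\dH\le\tfrac12\,\ell\,\big(\lambda(D)|T|\big)^{1/2}e^{\lambda(D)\ell^2/4}\,
\|P_\sigma y-P_\sigma y'\|_{-1}\le C(r)\|y-y'\|_2 .
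\end{equation}
If moreover $\sigma$ is affine on $(-r,r)$, then
\begin{equation}\label{eq:claimed}
\dH\le C(r)\|y-y'\|_{-1}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{eq:hell} and Theorem~\ref{thm:exist}, it suffices to bound
$a_y-a_{y'}$ in $L^2(\pi_0)$. Fix $u$ and write $g=P_\sigma\G(u)$,
$p=P_\sigma y$, $p'=P_\sigma y'$. Each of the first three potentials equals
$\frac12\rho_y^2$, where $\rho_y$ is the norm of a residual. The derivative of
$e^{-\rho^2/4}$ is at most $(2e)^{-1/2}<\frac12$ in absolute value, so
\[
|a_y(u)-a_{y'}(u)|\le\tfrac12|\rho_y-\rho_{y'}|,
\]
and in these cases only the triangle inequality remains to be applied.
\begin{itemize}[leftmargin=5em]
\item[$\boxed{\Phi_{L^2}}$] $|\rho_y-\rho_{y'}|\le\|y-y'\|_2$.
\item[$\boxed{\Phi_{\dot H^{-1}}}$] $|\rho_y-\rho_{y'}|\le\|y-y'\|_{-1}$.
\item[$\boxed{\Phi_M}$] By Lemma~\ref{lem:norm},
$|\rho_y-\rho_{y'}|\le\|g/p-g/p'\|_2\le m(u)\,\eps_r^{-2}L_r\|y-y'\|_2$.
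\item[$\boxed{\Phi_{W_2}}$] Since $\Phi\ge0$, Lemma~\ref{lem:w2} and
Cauchy--Schwarz on $D$ give
\[
|a_y(u)-a_{y'}(u)|\le\tfrac12|\Phi(u;y)-\Phi(u;y')|
\le\tfrac12\,\ell\big(\lambda(D)|T|\big)^{1/2}\|p-p'\|_{-1}.
\]
As $W_2\le\ell$, we may take $z=e^{-\lambda(D)\ell^2/2}$ in~\eqref{eq:hell}. This
proves the first inequality of~\eqref{eq:w2}, and the second follows
from~\eqref{eq:poincare} and Lemma~\ref{lem:norm}. If
$\sigma(\xi)=\alpha+\beta\xi$ on $(-r,r)$, then
$p-p'=\beta(y-y')/(\alpha|T|)$ because the traces have mean zero. This
gives~\eqref{eq:claimed}.\qedhere
\end{itemize}
\end{proof}

\begin{remark}\label{rem:compare}
Theorem 4.6 of~\cite{DY} asserts the estimates in (a), (b), (c)
and~\eqref{eq:claimed}, the last for every $\sigma$. In each case it assumes that
an explicit finite function $M_{2,r}(\|u\|_X)$ lies in $L^2(\pi_0)$. Parts (a),
(b) and (d) need no such hypothesis. For $\Phi_M$, the function $M_{2,r}$
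of~\cite{DY} is a quadratic, with positive coefficients, in an upper bound for
$\|P_\sigma\G(u)\|_\infty$. The hypothesis there is thus a fourth moment of that
bound, whereas (c) asks for a second moment. Consequently
Theorem~\ref{thm:stab} contains all of~\cite[Theorem 4.6]{DY}
except~\eqref{eq:claimed} for $\sigma$ not affine on $(-r,r)$. That remaining
assertion is false, as we show next.
\end{remark}

\section{Nonlinear Normalizations}\label{sec:nonlinear}
In this section $\Phi=\Phi_{W_2}$, and we write $\pi^y$ for $\pi_\Phi^y$.

\subsection{A Counterexample}
It is classical that nonlinear functions do not commute with weak limits of
oscillating sequences; see, for example,~\cite{Evans}. Here this means that
$\sigma$ converts rapid oscillations into a low-frequency shift of mass, which
the posterior detects.

\begin{proposition}\label{prop:counter}
Let $T=[0,2]$ and $\lambda(D)>0$, and suppose that $\sigma$ is not affine on
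$(-r,r)$. There exist an affine map $\G:\R\to Y_0$, a prior supported on two
points, and data $y,y_n\in B_r$ such that
\[
\|y_n-y\|_{-1}\to0\qquad\text{but}\qquad
\liminf_{n\to\infty}\dH(\pi^{y_n},\pi^y)>0 .
\]
\end{proposition}

\begin{proof}
A continuous function that preserves midpoints is affine. Hence there are $b,c$
with $|b|+|c|<r$ and
\[
\bar\sigma:=\tfrac12\big(\sigma(c+b)+\sigma(c-b)\big)\ne\sigma(c).
\]
Define the following functions of $t$ alone:
\[
y=c\,\one_{[0,1]}-c\,\one_{(1,2]},\qquad
\omega_n=\one_{[0,1]}\operatorname{sgn}\sin(2\pi nt),\qquad y_n=y+b\,\omega_n.
\]
Then $y,y_n\in B_r$. The primitive $\int_0^t\omega_n$ vanishes on $[1,2]$ and is
bounded by $1/(2n)$. Integration by parts gives
$\|\omega_n\|_{\dot H^{-1}(T)}\le1/(2n)$, so $\|y_n-y\|_{-1}\to0$.

Let $p=P_\sigma y$ and $p_n=P_\sigma y_n$. Since $\omega_n=\pm1$ almost everywhere
on $[0,1]$,
\[
p_n=q+\frac{\sigma(c+b)-\sigma(c-b)}{2(\bar\sigma+\sigma(-c))}\,\omega_n,
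\qquad
q=\frac{\bar\sigma\,\one_{[0,1]}+\sigma(-c)\,\one_{(1,2]}}{\bar\sigma+\sigma(-c)}.
\]
By Lemma~\ref{lem:w2}, $W_2(g,p_n)\to W_2(g,q)$ for every bounded density $g$. In
particular $W_2(q,p_n)\to0$. The density $p$ is given by the formula for $q$ with
$\sigma(c)$ in place of $\bar\sigma$, so $p\ne q$. We may therefore fix $N$ with
$W_2(p_N,q)<W_2(p,q)$.

Take $\G(u)=y+ub\,\omega_N$ and $\pi_0=\frac12(\delta_0+\delta_1)$. For any data
$w$ we have $\pi^w(\{1\})=1/(1+e^{-\Delta(w)})$, where
$\Delta(w)=\Phi(0;w)-\Phi(1;w)$. Now $\Delta(y)\le0$ because $\Phi(0;y)=0$,
whereas
\[
\Delta(y_n)\to\tfrac12\lambda(D)\big(W_2(p,q)^2-W_2(p_N,q)^2\big)>0.
\]
Thus $\pi^y(\{1\})\le\frac12<\lim_n\pi^{y_n}(\{1\})$. The claim follows from
$\dH(\pi,\pi')\ge|\pi(\{1\})^{1/2}-\pi'(\{1\})^{1/2}|$.
\end{proof}

\begin{remark}
This model satisfies Assumptions~\ref{ass}, and it satisfies every moment
condition because the prior has finite support. It therefore contradicts the
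Wasserstein case of~\cite[Theorem 4.6]{DY}, for instance for
$\sigma(\xi)=e^\xi$ and any $r>0$. The error enters in~\cite[Lemma 4.2]{DY},
which claims that $P_\sigma$ is Lipschitz on $B_r$ for $\|\cdot\|_{-1}$. Its proof
replaces $h$ by $|h|$ in the dual formula for the norm of $h$, which is
legitimate in $L^2$ but not in $\dot H^{-1}$. Our example concerns the abstract
theorem, and its forward map is not that of a wave equation.
\end{remark}

\subsection{Regular Data}
When $\sigma$ is smooth and one of the two signals is regular, the effect just
described is of second order in the size of the noise.

\begin{proposition}\label{prop:regular}
Let Assumptions~\ref{ass} hold and let $\sigma\in C^2(\R)$. For $y,y'\in B_r$ with
$y\in L^2(D;H^1(T))$,
\[
\dH(\pi^y,\pi^{y'})\le C(r)\Big[(1+\|\nabla_ty\|_2)\,\|y-y'\|_{-1}+\|y-y'\|_2^2\Big].
\]
In particular, \eqref{eq:claimed} holds on each subset of $B_r$ that is bounded
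in $L^2(D;H^1(T))$, with a constant depending on that bound.
\end{proposition}

\begin{proof}
Let $\eta=y'-y$. Fix $x\in D$ and an $\ell$-Lipschitz function $\varphi$ on $T$.
Adding a constant to $\varphi$ does not change
$I=\int_T\varphi\,(P_\sigma y'-P_\sigma y)$, so assume that
$\int_T\varphi\,\sigma(y)=0$. Then $|\varphi|\le\ell^2$, and Taylor's formula
gives
\[
|I|=\frac{\big|\int_T\varphi\,(\sigma(y')-\sigma(y))\big|}{\int_T\sigma(y')}
\le C(r)\Big(\Big|\int_T\varphi\,\sigma'(y)\,\eta\Big|+\|\eta\|_{L^2(T)}^2\Big).
\]
By the product and chain rules,
$\|\nabla_t(\varphi\,\sigma'(y))\|_{L^2(T)}\le C(r)(1+\|\nabla_ty\|_{L^2(T)})$. The
last integral is at most this quantity times $\|\eta\|_{\dot H^{-1}(T)}$. Apply
the first inequality of Lemma~\ref{lem:w2}, integrate over $D$ and use
Cauchy--Schwarz. This bounds $|\Phi(u;y)-\Phi(u;y')|$, and hence
$|a_y(u)-a_{y'}(u)|$, by the required expression uniformly in $u$.
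Now~\eqref{eq:hell} gives the first claim. The second follows from
$\|\eta\|_2^2\le\|\nabla_t\eta\|_2\|\eta\|_{-1}$, which is obtained by testing each
trace of $\eta$ against itself.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Stability of the four posteriors reduces to one identity in $L^2(\pi_0)$, followed
by the triangle inequality for three of the losses and by Kantorovich duality for
the fourth. The Wasserstein posterior is always Lipschitz in the $\dot H^{-1}$
norm of the normalized data. It is Lipschitz in the $\dot H^{-1}$ norm of the raw
data in $B_r$, for all admissible models, if and only if $\sigma$ is affine on
$(-r,r)$. Under a smooth nonlinear normalization, noise of arbitrarily high
frequency added to a regular signal can leave a bias, which is at most quadratic
in the size of the noise.

\begin{thebibliography}{99}
\bibitem{CL} N. Cvetkovi\'c and H. C. Lie, \emph{Upper and lower bounds for local
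Lipschitz stability of Bayesian posteriors}, arXiv:2505.23541, 2025.

\bibitem{DW} C. F. Dunkl and K. S. Williams, \emph{A simple norm inequality},
Amer. Math. Monthly 71 (1964), 53--54.

\bibitem{DY} M. M. Dunlop and Y. Yang, \emph{Stability of Gibbs posteriors from
the Wasserstein loss for Bayesian full waveform inversion}, arXiv:2004.03730,
2020.

\bibitem{EFY} B. Engquist, B. D. Froese and Y. Yang, \emph{Optimal transport for
seismic full waveform inversion}, arXiv:1602.01540, 2016.

\bibitem{EY} B. Engquist and Y. Yang, \emph{Optimal transport based seismic
inversion: beyond cycle skipping}, arXiv:2002.00031, 2020.

\bibitem{Evans} L. C. Evans, \emph{Weak Convergence Methods for Nonlinear Partial
Differential Equations}, CBMS Regional Conference Series 74, AMS, 1990.

\bibitem{HM} G. Huerta and M. Motamed, \emph{Symmetrized Sinkhorn--Gibbs
inference for oscillatory inverse problems}, arXiv:2607.26264, 2026.

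\bibitem{Latz} J. Latz, \emph{On the well-posedness of Bayesian inverse
problems}, arXiv:1902.10257, 2019.

\bibitem{MA} M. Motamed and D. Appel\"o, \emph{Wasserstein metric-driven Bayesian
inversion with applications to signal processing}, Int. J. Uncertain. Quantif. 9
(2019).

\bibitem{Peyre} R. Peyre, \emph{Comparison between $W_2$ distance and
$\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control
Optim. Calc. Var. 24 (2018).

\bibitem{RULT} H. Reimann, S. Urbainczyk, J. Latz and A. L. Teckentrup,
\emph{Mitigating surrogate model error in inverse problems via generalised
Bayesian inference}, arXiv:2611.37411, 2026.

\bibitem{Santambrogio} F. Santambrogio, \emph{Optimal Transport for Applied
Mathematicians}, Birkh\"auser, 2015.

\bibitem{Sprungk} B. Sprungk, \emph{On the local Lipschitz stability of Bayesian
inverse problems}, arXiv:1906.07120, 2019.

\bibitem{Stuart} A. M. Stuart, \emph{Inverse problems: a Bayesian perspective},
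Acta Numer. 19 (2010), 451--559.

\bibitem{Sullivan} T. J. Sullivan, \emph{Well-posed Bayesian inverse problems and
heavy-tailed stable quasi-Banach space priors}, Inverse Probl. Imaging 11 (2017).

\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}, Graduate
Studies in Mathematics 58, AMS, 2003.
\end{thebibliography}

\end{document}
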